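\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random community boundaries in the pseudofractal web}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A degree-corrected block model finds overwhelming evidence that the pseudofractal scale-free web has communities. I ask whether it also determines which vertices belong to them. For a fixed number $K$ of blocks and a uniform prior on labelings, I derive the exact large-size limit of the posterior over all partitions when $K=2$, $K=3$, or $K=\frac32(3^d+1)=6,15,42,\dots$. In each case the limit is random. For $K=2,6,15,42,\dots$ every young vertex copies the label of a random parent, conditioned on the blocks having equal volume. For $K=3$ the symmetric three-branch partition is not optimal. Two hubs share a block, and the block without a hub breaks into a diverging number of randomly placed pieces. Representing half of the posterior up to a fraction $\epsilon$ of misplaced vertices takes $\exp[\Theta(\epsilon^{-\theta})]$ partitions in the first case, with $\theta=\ln2/\ln\frac32$, and $\exp[\Theta(\ln^2\epsilon)]$ in the second.
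\end{abstract}

\maketitle

\section{Introduction}

Community detection seeks groups of nodes with many internal links and few external ones~\cite{fortunato}. In its Bayesian form it assigns a posterior probability to every partition of the network~\cite{peixoto}, and this distribution need not have a single peak. Good, de Montjoye and Clauset showed that dissimilar partitions can have nearly the same modularity~\cite{good}. Later work summarised sampled block-model posteriors by building blocks~\cite{riolo}, by modes~\cite{dissensus}, or by a short list of representative partitions~\cite{kirkley}. Those methods are numerical, and I know of no scale-free network for which the posterior they summarise has been derived.

The pseudofractal web of Dorogovtsev, Goltsev and Mendes~\cite{dgm} is a natural candidate. Vazquez~\cite{web} computed the degree-corrected evidence of several partitions along its recursive branches and found it exponentially large in the number of nodes. He also reported that a local search over bipartitions ends at only about $65\%$ overlap with the branch cut. The closest treatment of a whole ensemble of partitions is his study of the diamond lattice~\cite{diamond}, where a modularity Hamiltonian is decimated and the two hubs are found to take opposite labels at low temperature. Neither paper determines the posterior over partitions.

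Here I determine it in the limit of large size, under the degree-corrected rule of Ref.~\cite{web} with a uniform prior on labelings. The number of blocks is fixed at $2$, $3$, or one of the sizes $6,15,42,\dots$ of the web itself. For these $K$ the evidence fixes the volumes of the communities and the length of their boundaries, but leaves the position of the boundaries random on every scale. Three blocks behave differently from the other cases, because the posterior then breaks the symmetry between the three hubs.

Section~\ref{sec:model} defines the posterior. Section~\ref{sec:ground} classifies the balanced partitions of smallest cut, and Sec.~\ref{sec:select} shows that the posterior selects them. The limits are derived in Secs.~\ref{sec:soft} and~\ref{sec:three}. Section~\ref{sec:cover} counts the partitions needed to represent them.

\section{Model and detection rule}
\label{sec:model}

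\subsection{The web}

The graph $G_0$ is a triangle of three \emph{hubs}. To obtain $G_j$, give every edge of $G_{j-1}$ a \emph{child}, a new vertex $v$ of generation $\tau(v)=j$ joined to the two ends of the edge, its \emph{parents}. Then $G_t$ has $m=3^{t+1}$ edges and $n=n_t=(m+3)/2$ vertices. Write $G_\infty=\bigcup_jG_j$. An edge of $G_j$ grows into $3^{t-j}$ edges of $G_t$, which form a \emph{level-$j$ branch}.

Throughout, either $K\in\{2,3\}$ and $d=0$, or $K=n_d$ with $d\ge1$. Implicit constants may depend on $K$, on the prior parameter $\alpha$ below, and on any labeling that is held fixed as $t\to\infty$.

\subsection{The posterior}

A labeling $g$ gives each vertex a label in $\{1,\dots,K\}$. An $rs$-edge has end labels $r$ and $s$, and it is \emph{cut} if $r\ne s$. Let $e_{rs}$ be the number of $rs$-edges, $\kappa_r$ the degree sum of block $r$, and
\[
p_r=\frac{\kappa_r}{2m},\qquad \Delta=\max_r|p_r-1/K|,\qquad M=\sum_{r<s}e_{rs}.
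\]
With $\Omega_{rr}=\kappa_r^2/4m$, $\Omega_{rs}=\kappa_r\kappa_s/2m$ and any fixed $\alpha>0$, the evidence ratio of Ref.~\cite{web} is
\begin{equation}
R(g)=\frac{\prod_{r\le s}Z(e_{rs},\Omega_{rs})}{Z(m,m)},\qquad
Z(e,\Omega)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\frac{\Gamma(e+\alpha)}{(\Omega+\alpha)^{e+\alpha}} .
\end{equation}
The posterior is $P_t(g)=R(g)/\sum_{g'}R(g')$, where the sum runs over all $K^n$ labelings of $G_t$.

I say that $P_t$ converges to a law $P_\infty$ on labelings of $G_\infty$ if the restrictions to every fixed $G_L$ converge. Subsequential limits exist by compactness. Section~\ref{sec:cover} shows that the restriction to a large $G_L$ determines the labels of almost all vertices, so this convergence captures the macroscopic partition.

\begin{lemma}\label{lem:exch}
Two labelings of $G_L$ with the same counts $(e_{rs})_{r\le s}$ have the same probability under $P_t$ for $t\ge L$, and hence under every limit.
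\end{lemma}

\begin{proof}
Match their edges so that the end labels agree, and transport the contents of each level-$L$ branch along the matching. This is a bijection between their extensions to $G_t$. It preserves every $e_{rs}$, and therefore $R$.
\end{proof}

\subsection{Expansion of the evidence}

Let $X,Y$ be the end labels of a uniformly random oriented edge, and let $H$ denote entropy.

\begin{lemma}\label{lem:evid}
Every labeling satisfies
\begin{equation}\label{eq:info}
\ln R\le m[H(p)-H(X|Y)]+O(\ln m).
\end{equation}
If $\Delta\le1/(2K)$ and $M\le m/(2K)$, then with $\phi(x)=x+x\ln(2m/Kx)$,
\begin{equation}\label{eq:expand}
\ln R=mH(p)-\sum_{r<s}\phi(e_{rs})+O(\Delta M+M^2/m+\ln m).
\end{equation}
\end{lemma}

\begin{proof}
$Z(e,\Omega)$ is the average of $\omega^e\exp(-\omega\Omega)$ over a Gamma prior, so $\ln Z\le e\ln(e/\Omega)-e$. By Stirling's formula this is an equality up to $O(\ln m)$ when $\Omega\asymp m$. The sum $\sum_{r\le s}e_{rs}\ln(e_{rs}/\Omega_{rs})$ is $m$ times the mutual information of $X$ and $Y$~\cite{karrer}. This gives Eq.~\eqref{eq:info}, with equality when $\Delta\le1/(2K)$. Now
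\[
mH(X|Y)=\sum_{r<s}e_{rs}\ln\frac{\sqrt{\kappa_r\kappa_s}}{e_{rs}}+\sum_re_{rr}\ln\frac{\kappa_r}{2e_{rr}} .
\]
Here $\ln\kappa_r=\ln(2m/K)+O(\Delta)$, and the last sum is $M+O(M^2/m)$.
\end{proof}

I will use the elementary bounds
\begin{equation}\label{eq:elem}
2\Delta^2\le\ln K-H(p)\le K^2\Delta^2,\qquad \sum_{r<s}\phi(e_{rs})=M\ln\frac mM+O(M).
\end{equation}
The first shows that in an upper bound on $\ln R$ one may replace $mH(p)+O(\Delta M)$ by $m\ln K+O(M^2/m)$.

\section{Balanced partitions of smallest cut}
\label{sec:ground}

\subsection{Founders}

A superscript $(j)$ denotes a count on $G_j$. Let $M_j$ be the number of cut edges of $G_j$, and let $c_j=2^{-j}M_j$.

Call a non-hub vertex a \emph{founder} if its label differs from those of both parents. Give it weight $w_v=1$ if the parents have different labels and $w_v=2$ if they agree. Other vertices have weight zero. A non-founder adds one cut edge if its parent edge is cut and none otherwise, while a founder adds two. Hence
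\begin{equation}\label{eq:cut}
M_j=2M_{j-1}+\sum_{\tau(v)=j}w_v,\qquad c_j=c_0+\sum_{1\le\tau(v)\le j}w_v2^{-\tau(v)} .
\end{equation}
In particular $c_j$ increases to a limit $c_\infty$. In the same way each $e_{rs}$ with $r\ne s$ doubles at every generation, up to a change of at most $w_v$ per founder. So for $j\ge L$,
\begin{equation}\label{eq:pair}
|e^{(j)}_{rs}-2^{j-L}e^{(L)}_{rs}|\le M_j-2^{j-L}M_L .
\end{equation}

The edges of $G_j$ split into triangles, each formed by an edge of $G_{j-1}$ and its child. A triangle with one label contributes nothing to $\kappa^{(j)}_r-3\kappa^{(j-1)}_r$. Any other contributes at most $2$ in absolute value and contains at least two cut edges. Thus $|\kappa^{(j)}_r-3\kappa^{(j-1)}_r|\le M_j$, and summing gives
\begin{equation}\label{eq:vol}
|p^{(j)}_r-p^{(L)}_r|\le c_j(2/3)^L .
\end{equation}

Give a level-$j$ branch the \emph{mass} $3^{d-j}$. If $c_\infty<\infty$, then by Eq.~\eqref{eq:vol} label $r$ has a mass $\lim_j3^{d-j}e_{rr}^{(j)}$. A labeling of $G_\infty$ is \emph{balanced} if every label has mass $\mu=3^{d+1}/K$. It is a \emph{ground state} if it is balanced and $c_\infty\le\gamma$, where
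\begin{equation}
\gamma=2\quad(K=2),\qquad \gamma=3^{d+1}/2^d\quad(K\ge3).
\end{equation}

\subsection{The copying process}

In the \emph{copying process} each vertex takes the label of a uniformly chosen parent, independently of all other choices. Run it in the level-$d$ branch of an $ab$-edge, $a\ne b$. After $k$ generations the branch has $2^k$ cut edges, and its number of $aa$-edges is
\[
S_k=\sum_{j=1}^k3^{k-j}B_j,\qquad B_j\sim\mathrm{Bin}(2^{j-1},\tfrac12)\ \text{independent}.
\]
Label $a$ therefore receives the mass $V=\sum_{j\ge1}3^{-j}B_j$. This is an infinite convolution of the kind studied by Jessen and Wintner~\cite{jessen}.

\begin{lemma}\label{lem:llt}
$V$ takes every value in $[0,1]$ and has a continuous density $f$, positive on $(0,1)$. For each $\ell\ge0$, the tail $\sum_{j>\ell}3^{-j}B_j$ has a continuous density $f_\ell\le3^\ell\max f$, and
\begin{equation}\label{eq:llt}
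\sup_{z\in\mathbb Z}\Bigl|3^k\Pr\Bigl(\sum_{\ell<j\le k}3^{k-j}B_j=z\Bigr)-f_\ell(3^{-k}z)\Bigr|\to0\qquad(k\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
The characteristic function of $\sum_{\ell<j\le k}3^{-j}B_j$ has modulus $\prod_{\ell<j\le k}|\cos(3^{-j}u/2)|^{2^{j-1}}$. For $\pi3^{j-1}\le|u|\le\pi3^j$ the $j$th factor is at most $(\sqrt3/2)^{2^{j-1}}$. This gives an integrable bound on $|u|\le\pi3^k$ that does not depend on $k$. Fourier inversion and dominated convergence yield the density $f_\ell$ and Eq.~\eqref{eq:llt}. The tail is $3^{-\ell}$ times a sum of $2^\ell$ independent copies of $V$, which bounds $f_\ell$.

By induction, $S_k$ takes every integer value from $0$ to $3^k-2^k$. So $V$ has support $[0,1]$, and by compactness it takes every value there. The set $\{f>0\}$ is thus open and dense in $[0,1]$, whence $f*f>0$ on $(0,2)$. Finally $3V$ is distributed as $B_1$ plus two independent copies of $V$, so $f(x)=\frac32[(f*f)(3x)+(f*f)(3x-1)]>0$ on $(0,1)$.
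\end{proof}

\subsection{Classification}

For $K=3$, define a \emph{Cantor labeling} as follows, up to a permutation of the labels. The hubs are labeled $1,1,2$. Every generation $j\ge1$ contains exactly one founder, which has label $3$ and is the child of a $12$-edge. Every other vertex takes the larger of its parents' labels.

\begin{lemma}\label{lem:ground}
(a) For $K\ne3$, the ground states are the balanced labelings in which $G_d$ carries all $K$ labels and no later vertex is a founder. For each such labeling of $G_d$, balance can be achieved with $0<V<1$ in every cut level-$d$ branch.

(b) For $K=3$, every Cantor labeling is a ground state. Every other ground state has $e^{(L)}_{12}=e^{(L)}_{13}=e^{(L)}_{23}=2^L$ for some $L$.
\end{lemma}

\begin{proof}
The \emph{territory} of a founder of generation $d+j$, $j\ge1$, consists of the two level-$(d+j)$ branches on the edges to its parents. It has mass $2\cdot3^{-j}$. Tracing an edge back through the branches that contain it shows two facts. A label absent from $G_d$ occurs only in the territories of its own founders. In the level-$d$ branch of an $ss$-edge, any edge that is not $ss$ lies in the territory of a founder of weight $2$.

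Let $\nu_1$ be the total mass of the labels absent from $G_d$. Let $\nu_2$ be the total mass that uncut level-$d$ branches lose to other labels. The two facts give $\nu_1+\nu_2\le\sum_{\tau(v)>d}2w_v3^{d-\tau(v)}$. Since $2\cdot3^{-j}\le\frac43\,2^{-j}$, with equality only for $j=1$, Eq.~\eqref{eq:cut} gives
\begin{equation}\label{eq:iso}
2^dc_\infty\ge M_d+\tfrac34(\nu_1+\nu_2).
\end{equation}

\emph{Two blocks.} If all hubs agree, then $\nu_1=\nu_2=\frac32$ and $c_\infty\ge\frac94>\gamma$. So the hubs carry both labels, $c_0=\gamma$, and there is no founder. Balance means $V_1+V_2=\frac32$, where $V_1,V_2$ are the masses of the lone hub's label in its two branches. One solution is $V_1=V_2=\frac34$.

\emph{$K=n_d\ge6$.} Here $\mu=2-3/K\ge\frac32$. Any $k\ge2$ vertices span at most $2k-3$ edges, because a vertex has at most two older neighbours (order the hubs arbitrarily). Suppose label $r$ has $k_r$ vertices and $a_r$ internal edges in $G_d$. Since $\sum_rk_r=K$, the number of absent labels is $\sum_r(k_r-1)_+$. Also $\nu_2\ge\sum_r(a_r-\mu)_+$. Equation~\eqref{eq:iso} becomes
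\[
2^dc_\infty\ge3^{d+1}+\sum_{r:\,k_r\ge2}\Bigl[\tfrac34(k_r-1)\mu+\tfrac34(a_r-\mu)_+-a_r\Bigr].
\]
The bracket is at least $\frac18$ for $k_r=2$, and at least $(5k_r-12)/8>0$ for $k_r\ge3$. So in a ground state every $k_r=1$. Then $c_d=\gamma$ and no later founder is possible.

Balance requires dividing the unit mass of each edge of $G_d$ between its ends so that every vertex receives $\mu$. By the max-flow min-cut theorem (compare Ref.~\cite{hakimi}), this is possible if every set of $k$ vertices spans at most $k\mu$ edges. The inequality is strict for $0<k<K$, since $(2k-3)_+<k(2-3/K)$. A small share of each edge can therefore be reserved for each end beforehand, which makes all shares positive.

\emph{Three blocks.} Here $\mu=1$ and $\gamma=3$. Hubs with distinct labels give the stated counts with $L=0$. If all hubs agree, then $\nu_1=\nu_2=2$, so Eq.~\eqref{eq:iso} is an equality and all founders belong to generation $1$. That generation has three vertices, so one of the two absent labels has mass at most $\frac23$, which is impossible.

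There remain hubs labeled $1,1,2$. Now $\sum_vw_v2^{-\tau(v)}\le1$, while the founders of label $3$ must have territories of total mass at least $1$. Suppose that $j$ is the first generation without exactly one founder of label $3$. The remaining budget is at most $2^{1-j}$, and the mass still needed is at least $3^{1-j}$. If generation $j$ had no such founder, later ones could supply at most $2^{1-j}\cdot2(2/3)^{j+1}=\frac89\,3^{1-j}$. So it has exactly two, and the budget is exhausted.

Whether or not such a $j$ exists, the whole budget goes to founders of label $3$ and weight $1$. These are children of $12$-edges. One of generation $i$ changes $2^{-i}(e_{12},e_{13},e_{23})$ by $2^{-i}(-1,1,1)$, starting from $(2,0,0)$. If $j$ exists, the stated counts follow with $L=j$.

If it does not, the territories have total mass $\sum_i2\cdot3^{-i}=1$, so label $3$ must fill them. The branch between the two hubs labeled $1$ already has mass $1$, so label $1$ can gain nothing else. Hence every non-founder takes the larger label. Conversely, this rule gives each label mass $1$, and $c_\infty=3$.
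\end{proof}

\section{The posterior selects ground states}
\label{sec:select}

I first record a counting bound, obtained by the standard decimation of a Potts model on a hierarchical lattice~\cite{berker}.

\begin{lemma}\label{lem:dec}
Fix a labeling $h$ of $G_L$, and for an extension $g$ to $G_t$ put $D(g)=M-2^{t-L}M_L$. If $0<y=O((2/3)^t)$, then
\begin{equation}\label{eq:dec}
\sum_{g\ \mathrm{extends}\ h}y^{D(g)}\le2^{\,c_L(h)2^t}\exp O\bigl((4/3)^t\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:cut}, $D=\sum_{\tau(v)>L}w_v2^{t-\tau(v)}$. Let $A_k$ and $C_k$ be the corresponding sums over a branch grown for $k$ generations from an uncut and a cut edge, respectively. Then $A_0=C_0=1$. With $x_k=y^{2^k}C_k/A_k$, summing over the label of the first child gives
\[
A_{k+1}=A_k^3[1+(K-1)x_k^2],\qquad C_{k+1}=A_kC_k^2[2+(K-2)x_k].
\]
For large $t$ it follows that $x_{k+1}\le Kx_k^2$ and $x_k\le2^{-k}y$. Hence $\ln A_k=O(3^ky^2)$ and $\ln C_k\le2^k\ln2+O(3^ky^2+2^ky)$. The sum in Eq.~\eqref{eq:dec} equals $A_{t-L}^{3^{L+1}-M_L}C_{t-L}^{M_L}$.
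\end{proof}

\begin{lemma}\label{lem:select}
The event $\mathcal G=\{\Delta\le1/(2K),\ M\le3\gamma2^t\}$ has $P_t(\mathcal G)\to1$. Every subsequential limit of $P_t$ is supported on ground states.
\end{lemma}

\begin{proof}
A ground state restricted to $G_t$ has $M\le\gamma2^t$ and, by Eq.~\eqref{eq:vol}, $\Delta=O((2/3)^t)$. With $y_0=(2/3)^t$, Lemma~\ref{lem:evid} gives
\begin{equation}\label{eq:lower}
\sum_gR(g)\ge K^m\,y_0^{\gamma2^t}\exp[-O(2^t)].
\end{equation}
I discard, in three steps, labelings whose total evidence is negligible beside this.

\emph{Step 1: $\Delta=o(1)$ and $M=o(m)$.} Let $q$ be the joint law of the labels $(U,W)$ of parent and child on a random edge outside $G_0$. By Cauchy--Schwarz, $\sum_w\sqrt{q(w|u)q(w|u')}\le1$ for any two parent labels $u,u'$. Summing out the vertices from youngest to oldest shows that at most $K^3\exp[\frac{m-3}2H(W|U)]$ labelings have a given $q$.

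Conditional entropy is concave in the joint law, so $H(X|Y)\ge\frac12H(W|U)+\frac12H(U|W)-O(\ln m/m)$. By Eq.~\eqref{eq:info}, the labelings with a given $q$ therefore have total evidence at most
\[
\exp\bigl\{m[H(p)-\tfrac12H(U|W)]+O(\ln m)\bigr\}.
\]
There are only polynomially many $q$. So, with probability tending to one, $\Delta=o(1)$ and $H(U|W)=o(1)$.

Since $1-\max_uq(u|w)\le H(U|W=w)$, there is then a map $\sigma$ on the labels such that all but $o(m)$ vertices $v$ are \emph{regular}, meaning that both parents have label $\sigma(g_v)$. Every edge of $G_{t-1}$ has a child in generation $t$, so only $o(m)$ edges of $G_{t-1}$ are cut.

Suppose $\sigma(b)=a\ne b$. The younger end of a $bb$-edge outside $G_0$ is irregular, so there are $o(m)$ such edges, and $\kappa_b^{(t-1)}=o(m)$. If $N$ vertices of generation $t$ have label $b$, it follows that $\kappa_b=2N+o(m)$. All but $o(m)$ of them are children of distinct $aa$-edges, so $\kappa_a\ge4N-o(m)$. This contradicts $\Delta=o(1)$. Thus $\sigma$ is the identity and $M=o(m)$.

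\emph{Step 2: $M\le3\gamma2^t$.} Summing out the vertices in the same order gives $\sum_gx^{M(g)}\le K^3(1+Kx^2)^n$ for $x>0$. Taking $x=\sqrt{M/m}$, at most $K^3(m/M)^{M/2}\exp(KM)$ labelings have cut $M$. Let $3\gamma2^t<M\le\eta m$, with $\eta$ a small constant. By Eqs.~\eqref{eq:expand} and~\eqref{eq:elem}, those with $\Delta\le1/(2K)$ have total evidence at most
\[
K^m\exp[-0.4\,M\ln(m/M)]\le K^m\,y_0^{1.2\gamma2^t}\exp O(2^t).
\]
This remains negligible after summing over $M$.

\emph{Step 3: $c_L\le\gamma$ for fixed $L$.} Let $h$ label $G_L$ with $c_L(h)>\gamma$. Its extensions in $\mathcal G$ have $M\asymp2^t$, so $R\le K^my_0^M\exp O(2^t)$. By Lemma~\ref{lem:dec} their total evidence is at most $K^my_0^{c_L(h)2^t}\exp O(2^t)$, which is again negligible.

Any limit therefore has $c_\infty\le\gamma$. By Step 1 and Eq.~\eqref{eq:vol} it also has $|p_r^{(L)}-1/K|\le3\gamma(2/3)^L$ for every $L$, so it is balanced.
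\end{proof}

\section{Two blocks, and one block per old vertex}
\label{sec:soft}

Let $K\ne3$. Define a law $Q$ by labeling $G_d$ uniformly among the labelings that use all $K$ labels, and then running the copying process. Let $x$ be a labeling of $G_{d+\ell}$ that is possible under $Q$. Given $x$, the masses of the first $K-1$ labels have a continuous joint density, as the next proof shows. Let $\rho(x)$ be its value at $(\mu,\dots,\mu)$.

\begin{theorem}\label{th:soft}
For $K=2$ and for $K=n_d$ with $d\ge1$, the posterior converges to $Q$ conditioned on balance. Explicitly, if $h$ is the restriction of $x$ to $G_d$, then $\rho(h)>0$ and
\begin{equation}\label{eq:soft}
P_t(x)\to Q(x)\,\rho(x)/\rho(h).
\end{equation}
\end{theorem}

\begin{proof}
Let $P_\infty$ be a subsequential limit. By Lemmas~\ref{lem:ground} and~\ref{lem:select}, its restriction $h$ to $G_d$ uses all labels, and it has no later founders. By symmetry $h$ is uniform.

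Fix $h$ and let $z=(e_{rr}^{(d+k)})_r$, where $k>\ell$. The other counts are determined by $h$. By Lemma~\ref{lem:exch}, given $h$ and $z$, the labeling of $G_{d+k}$ is uniform among the founder-free extensions of $h$ with these counts. The same is true under $Q$. Hence
\begin{equation}\label{eq:bayes}
P_\infty(x\,|\,h,z)=Q(x\,|\,h)\,\frac{Q(z\,|\,x)}{Q(z\,|\,h)} .
\end{equation}

The cut edges of $G_d$ define a connected multigraph on the $K$ labels, and each carries an independent copy of $S_k$. Up to a constant, $z_r$ is the signed sum of the copies on the edges at $r$. Choose a spanning tree. Given $z$ and the copies off the tree, the $K-1$ copies on the tree are determined, as integer affine functions. Likewise, prescribed masses determine the copies of $V$ on the tree from those off it. So $\rho(x)$ is an expectation, over the branches off the tree, of a product of $K-1$ values of $f_\ell$.

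Applying Eq.~\eqref{eq:llt} to each tree edge now gives $3^{k(K-1)}Q(z\,|\,x)\to\rho(x)$ whenever $3^{-k}z\to(\mu,\dots,\mu)$. By Eq.~\eqref{eq:vol}, that convergence holds uniformly over ground states. Lemma~\ref{lem:ground}(a) and the positivity of $f$ give $\rho(h)>0$. Averaging Eq.~\eqref{eq:bayes} over $z$ and letting $k\to\infty$ identifies every subsequential limit with the right side of Eq.~\eqref{eq:soft}.
\end{proof}

For $K=2$, one hub is alone in its block. That block takes masses $V$ and $\frac32-V$ from the two adjacent branches, where $V$ has density proportional to $f(v)f(\frac32-v)$ on $(\frac12,1)$. By Eqs.~\eqref{eq:info} and~\eqref{eq:lower}, the largest log-evidence grows as $(2\ln2)n\approx1.386\,n$, compared with $1.273\,n$ for the branch cut of Ref.~\cite{web}.

The branch cut separates one level-$0$ branch from the other two. With probability $\frac13$ that branch is opposite the lone hub, and a sample agrees with the branch cut on a fraction $\frac56$ of the vertices. Otherwise the agreement is $(4V+1)/6$, with mean $\frac23$. This mean is close to the $65\%$ found by local search in Ref.~\cite{web}.

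\section{Three blocks}
\label{sec:three}

The symmetric partition of Ref.~\cite{web} puts one hub and one branch in each block. It is exactly balanced, with $e_{rs}=2^t$ for $r\ne s$, and at leading order its cut ties with that of a Cantor labeling. The tie is broken by stopping the sequence of founders at generation $J$. This saves $2^{t-J}$ cut edges, each worth about $t\ln\frac32$ in log-evidence, and causes an imbalance that costs of order $3^t9^{-J}$. When $2^{t-J}\asymp3^t9^{-J}$, the saving wins by the factor $t$. The proof below shows that it also outweighs the loss of entropy.

\begin{theorem}\label{th:three}
For $K=3$ the posterior converges to a random Cantor labeling. The lone hub and the permutation of labels are uniform. The founder of generation $j+1$ is the child of a uniformly chosen one of the $2^j+1$ edges of type $12$ in $G_j$.

Moreover, for large $t$ the largest log-evidence exceeds that of the symmetric partition by at least $c\,n^{\zeta}\ln n$, where $c>0$ and $\zeta=\ln2/\ln\frac92\approx0.461$.
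\end{theorem}

\begin{proof}
Put $\Lambda=m\ln3-3\phi(2^t)$ and $\lambda=\phi'(2^t)=\ln[2(3/2)^t]$. Then $\phi(x)=\phi(2^t)+\lambda(x-2^t)-\psi(x)$, where
\[
0\le\psi(x)=x\ln(x/2^t)-x+2^t\le(x-2^t)^2/2^t .
\]
On $\mathcal G$, Eq.~\eqref{eq:expand} reads
\begin{equation}\label{eq:three}
\ln R=\Lambda-\lambda(M-3\cdot2^t)+\sum_{r<s}\psi(e_{rs})-m[\ln3-H(p)]+O\bigl(\Delta M+(4/3)^t\bigr).
\end{equation}
In particular, the symmetric partition has $\ln R=\Lambda+O((4/3)^t)$.

\emph{Upper bound for the competitors.} Let $h$ label $G_L$ with all three cut counts equal to $2^L$. An extension in $\mathcal G$ has $D=M-3\cdot2^t\le6\cdot2^t$. By Eq.~\eqref{eq:pair}, $\sum\psi(e_{rs})\le3D^2/2^t\le18D$. Hence $R\le y^D\exp[\Lambda+O((4/3)^t)]$, with $y=\exp(18-\lambda)=O((2/3)^t)$. Lemma~\ref{lem:dec} bounds the total evidence of these extensions by
\begin{equation}\label{eq:comp}
8^{2^t}\exp\bigl[\Lambda+O((4/3)^t)\bigr].
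\end{equation}

\emph{Lower bound for the total.} Let $\ell=\lfloor t\ln3/\ln\frac92\rfloor$ and $J=t-\ell$. For large $t$ we have $J\le\ell$, and also $3^t\asymp(9/2)^\ell$ and $(4/3)^t=o(2^\ell)$. Follow a fixed Cantor labeling through generation $J$, and allow no founders afterwards. Let vertices take the larger label through generation $\ell$, and let later vertices copy either parent.

These labelings have $M_j=(3-2^{-J})2^j$ for $j\ge J$, so $M=3\cdot2^t-2^\ell$. Their number is $2^{M_\ell+\dots+M_{t-1}}\ge8^{2^t}2^{-4\cdot2^\ell}$.

If the larger-label rule were continued forever, the masses would be $1$, $1+3^{-J}$ and $1-3^{-J}$, with $3^{-J}\le(2/3)^\ell$. Applying Eq.~\eqref{eq:vol} at level $\ell$ to that labeling and to ours gives $\Delta=O((2/3)^\ell)$. So $m\Delta^2$ and $\Delta M$ are $O(2^\ell)$. By Eq.~\eqref{eq:three}, each of our labelings has
\[
\ln R\ge\Lambda+\lambda2^\ell-O(2^\ell).
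\]
Since $\lambda\asymp\ln n$ and $2^\ell\asymp n^\zeta$, this proves the last claim of the theorem. It also gives $\sum_gR(g)\ge8^{2^t}\exp[\Lambda+\lambda2^\ell-O(2^\ell)]$, beside which Eq.~\eqref{eq:comp} is negligible.

\emph{The limit.} Each of the countably many $h$ above thus has limiting probability zero. By Lemmas~\ref{lem:ground} and~\ref{lem:select}, every limit is supported on Cantor labelings. In these, the number of $12$-edges obeys $e_{12}^{(j+1)}=2e_{12}^{(j)}-1$, so it equals $2^j+1$. None of the counts depends on where the founders are placed. Lemma~\ref{lem:exch} and symmetry then make all Cantor labelings of $G_L$ equally likely.
\end{proof}

Two hubs therefore share a block with probability tending to one. The block without a hub has one piece of mass $2\cdot3^{-j}$ for each $j\ge1$. Later vertices cannot join these pieces, because the youngest vertex on a path can be bypassed through the edge between its parents. So the number of connected components of this block diverges.

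The gain in evidence appears at small sizes. For $t=5$ ($n=366$), stop the founders at $J=2$ and use the larger-label rule throughout. This gives
\[
(e_{11},e_{22},e_{33},e_{12},e_{13},e_{23})=(243,230,168,40,24,24).
\]
At $\alpha=1$ this partition has $\ln R\approx450$, against $436$ for the symmetric one.

\section{The number of representative partitions}
\label{sec:cover}

Define the distance between two labelings as the fraction of vertices on which they differ, minimised over permutations of the labels. Let $N_t(\epsilon)$ be the length of the shortest list of labelings such that a posterior sample lies within distance $\epsilon$ of the list with probability at least $\frac12$.

\begin{theorem}\label{th:cover}
There are constants $c,C>0$, depending on $K$, such that the following holds for every small $\epsilon>0$ and all sufficiently large $t$. For $K=2$ and for $K=n_d$ with $d\ge1$,
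\[
c\,\epsilon^{-\theta}\le\ln N_t(\epsilon)\le C\epsilon^{-\theta},\qquad\theta=\frac{\ln2}{\ln(3/2)}\approx1.71 .
\]
For $K=3$,
\[
\Bigl|\ln N_t(\epsilon)-\tfrac12\ln2\,[\log_3(1/\epsilon)]^2\Bigr|\le C\ln(1/\epsilon).
\]
\end{theorem}

\begin{proof}
A level-$j$ branch holds a fraction $3^{-j-1}+o(1)$ of the vertices. On $\mathcal G$, the cut level-$L$ branches therefore hold a fraction $O((2/3)^L)$. By Eq.~\eqref{eq:cut}, so do the founders of generation above $L$ together with their territories. Every other vertex outside $G_L$ has the label of the uncut level-$L$ branch that contains it. Thus
\begin{equation}\label{eq:fill}
\text{on }\mathcal G\text{, the labeling of }G_L\text{ determines }g\text{ up to a fraction }O((2/3)^L)\text{ of the vertices.}
\end{equation}

\emph{The case $K\ne3$.} There are $\exp O(2^L)$ labelings of $G_L$ possible under $Q$. Choosing $(2/3)^L\asymp\epsilon$ in Eq.~\eqref{eq:fill} gives the upper bound.

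For the lower bound, fix a reference labeling of $G_t$ and a permutation of its labels. Consider a cut edge $uw$ of $G_L$, $L\ge d$, with labels $a$ and $b$. Let $v$ be its child in generation $L+1$, and let $v'$ be the child of $uv$ in generation $L+2$. Under $Q$, the edge $vv'$ is $aa$ with probability $\frac12$ and $bb$ with probability $\frac14$. Say that $uw$ \emph{fails} if $vv'$ is uncut and its label differs from the reference on at least half of its level-$(L+2)$ branch. At least one of $a,b$ has that property, so each edge fails with probability at least $\frac14$. Given $G_L$, the failures are independent.

By Hoeffding's inequality, at least one eighth of the $\gamma2^L$ cut edges fail, except with $Q$-probability $\exp(-c_12^L)$ for some $c_1>0$. The bound on $f_\ell$ gives $\rho=O(3^{(K-1)L})$ on labelings of $G_{L+2}$. So, by Theorem~\ref{th:soft}, the exceptional labelings that are possible under $Q$ have posterior probability $O(3^{(K-1)L})\exp(-c_12^L)$ for large $t$, uniformly in the reference.

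Now fix $L'\gg L$. Discard the event that $\mathcal G$ fails or that a founder occurs in generations $d+1,\dots,L'$. This event has vanishing probability and does not depend on the reference. By Eq.~\eqref{eq:fill} at level $L'$, the failures force disagreement on a fraction at least $c_2(2/3)^L$ of the vertices, with $c_2>0$. A ball of smaller radius thus has remaining probability at most $K!\,O(3^{(K-1)L})\exp(-c_12^L)$. This gives the lower bound.

\emph{The case $K=3$.} Classify Cantor labelings by their hub labels and their first $\ell$ founders. There are
\[
18\prod_{j=0}^{\ell-1}(2^j+1)=2^{\ell^2/2+O(\ell)}
\]
classes, all equally likely. Two labelings in one class differ only on later territories, of total mass at most $2\cdot3^{-\ell}$.

Suppose instead that two labelings have the same hub labels and first differ at the founder of generation $j\le\ell$. The $j$th territory of one has mass $2\cdot3^{-j}$ and is disjoint from the first $j$ territories of the other. The later territories of the other have total mass $3^{-j}$. So the two differ on a mass of at least $3^{-\ell}$.

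The total mass is $3$, and Eq.~\eqref{eq:fill} at a level $L'\gg\ell$ transfers both statements to $G_t$, outside an event of vanishing probability. One ball of radius $3^{-\ell}$ per class therefore suffices, while a ball of radius $3^{-\ell}/7$ meets at most $3!\cdot18$ classes. Take $\ell=\log_3(1/\epsilon)+O(1)$.
\end{proof}

\section{Conclusions}

I have derived the limiting posterior over partitions of the pseudofractal web, for the degree-corrected rule with a uniform prior on labelings and $K=2,3,6,15,42,\dots$ blocks. There are three findings. (1)~For $K\ne3$ in this list, the blocks are rooted at the oldest vertices and grow by random copying, conditioned on equal volume. (2)~For $K=3$, two hubs share a block and the hubless block is a union of randomly placed pieces. (3)~In all these cases the number of partitions needed to represent the posterior diverges as the tolerance shrinks. Symmetry does not account for this, since permuting the hubs relates at most six partitions.

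These findings leave intact the evidence for community structure reported in Ref.~\cite{web}. They show that a log-evidence proportional to $n$ can coexist with an uncertain membership for a finite fraction of the vertices, however large the network.

The proofs do not cover other values of $K$, such as $K=9,27,\dots$ in the hierarchy of Ref.~\cite{web}. Nor do they cover a $K$ that grows with $n$, or a prior that penalises the entropy of the block sizes. Lemma~\ref{lem:exch} holds for every $K$, and the proof of Lemma~\ref{lem:select} needs only a balanced labeling of smallest cut. The first step for other fixed $K$ is therefore to classify those labelings.

\end{document}
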